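\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\side}{side}
\DeclareMathOperator{\sgn}{sgn}

\title{On the divergence and convergence of oversmoothing $\ell^1$-regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether $\ell^1$-regularization recovers solutions that are only square summable. For radial deconvolution problems in dimension $d\ge2$, posed in a fixed compactly supported wavelet basis, we show that it does so if and only if the degree of ill-posedness is finite. For infinite degree, and in particular for Gaussian deblurring and the backward heat equation, the regularized solutions are unbounded in $L^2$ for a generic solution, even with exact data. The discrepancy principle and all continuous a priori parameter choices then diverge. For the Gaussian kernel this happens in every H\"older class of exponent below $(d-1)/2$. For finite degree we prove convergence for every square integrable solution, together with convergence rates and a bound on the support of the minimizers. The degree may exceed the smoothness of the basis by any amount.
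\end{abstract}

\section{Introduction}\label{sec:1}

We consider linear equations
\begin{equation}\label{eq:opeq}
Ax=y,
\end{equation}
where $A$ is an injective convolution operator on $L^2(\T^d)$, $\T^d=\R^d/\Z^d$. A function $x$ is identified with its sequence of coefficients in an orthonormal wavelet basis, so that $\|\cdot\|$ denotes both the $L^2$-norm and the $\ell^2$-norm. The solution of \eqref{eq:opeq} is called $\xdag$, and the available data obey
\begin{equation}\label{eq:noise}
\|y-y^\delta\|\le\delta .
\end{equation}
Following Daubechies, Defrise and De~Mol \cite{DDD}, one approximates $\xdag$ by the minimizer $\xad$ of
\begin{equation}\label{eq:TIK}
\tfrac12\|Ax-y^\delta\|^2+\alpha\|x\|_{\ell^1}\to\min,\qquad x\in\ell^1 .
\end{equation}
For exact data we write $x_\alpha$.

If $\xdag\in\ell^1$, then injectivity and a weak continuity property of $A$ are enough for convergence with a rate, however ill-posed the equation is \cite{BFH,FG,GH18}. For $d\ge2$, however, a function with a jump across a hypersurface does not belong to $\ell^1$, since $\ell^1$ corresponds to the Besov space $B^{d/2}_{1,1}\subset W^{1,1}$. The penalty is then \emph{oversmoothing}. In the last section of \cite{GH18}, Gerth and Hofmann raised the prospect that the method nevertheless converges in $\ell^2$ for every $\xdag\in\ell^2$, with an a priori parameter choice or with the discrepancy principle. They named a bound on the support of $\xad$ as the missing step. The model for such a result is Natterer's theorem \cite{Nat} on quadratic penalties in Hilbert scales.

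Convergence was subsequently proved for diagonal operators \cite{GH19}. Miller and Hohage \cite{MH} admit non-diagonal and even nonlinear operators which satisfy a two-sided estimate against a weighted $\ell^2$-norm. They obtain rates in weighted $\ell^p$-norms lying between that norm and the penalty. For the penalty in \eqref{eq:TIK} and $p>1$, these norms have decaying weights and do not control the $L^2$-error. Moreover, the two-sided estimate excludes infinitely smoothing operators, and it is verified for bases whose smoothness exceeds the degree of ill-posedness. Further results concern scales generated by sectorial operators \cite{CHY}, and non-compact operators with a two-sided estimate in an unweighted sequence norm \cite{PH}. None of these results decides the question for the standard deblurring problems.

We decide it for radial kernels and $d\ge2$ (Theorem~\ref{thm:main}). If the degree of ill-posedness is infinite, the method diverges for a generic $\xdag$, although $A$ satisfies all assumptions of \cite{GH18}. The reconstruction replaces a faint oscillation in $\xdag$ by a pattern of thin lines with almost the same data and a much larger $L^2$-norm. If the degree is finite, the method converges for every $\xdag\in L^2$ under the classical condition $\alpha\to0$, $\delta^2/\alpha\to0$, and the support of $\xad$ can be bounded. This holds for all finite degrees in one and the same basis. It thus covers the case of a basis that is not smooth enough in the sense of \cite{FH}.

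A classical precedent for the negative result is Seidman's counterexample for least-squares projection \cite{Sei}. Our construction uses a peaked trigonometric dual certificate, as in the theory of super-resolution \cite{CFG,DP}. Its geometry, a small spherical cap in frequency and a long tube in space, is that of Knapp's example in Fourier restriction theory. The positive result combines a stopping time from tree approximation \cite{CDDD} with a Caccioppoli inequality and an absorption argument, as they are used for interior estimates in elliptic problems \cite{NS,Sim}.

Section~\ref{sec:2} fixes the setting and collects known facts. Operators of infinite degree are treated in Section~\ref{sec:3} and those of finite degree in Section~\ref{sec:4}. In Section~\ref{sec:5} we combine the two results and say what remains open.

\section{Preliminaries and basic propositions}\label{sec:2}

All functions on $\T^d$ are real-valued, and $\hat x(k)=\int x(t)e^{-2\pi ik\cdot t}dt$. The letters $c$ and $C$ denote positive constants which depend only on the basis and the operator and may change from line to line. We put $\la\xi\ra=(1+|\xi|^2)^{1/2}$.

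Fix an integer $n>d/2$. Let $\psi^0=\varphi$ and $\psi^1=\psi$ be the scaling function and the wavelet of an orthonormal multiresolution analysis on $\R$, both compactly supported and of class $C^n$. We use the standard facts \cite{Dau} that $\int\varphi=1$, that the Fourier transform of $\varphi$ vanishes at the non-zero integers, and that $\psi$ has at least $n$ vanishing moments. Put
\[
\psi^e_{j,k}(t)=2^{jd/2}\prod_{l=1}^d\psi^{e_l}(2^jt_l-k_l),\qquad e\in\{0,1\}^d .
\]
The periodizations of these functions with $e\neq0$, $j\ge0$ and $k\in\{0,\dots,2^j-1\}^d$, together with the constant function (counted at level $0$), form an orthonormal basis $\{\psi_\lambda\}$ of $L^2(\T^d)$. For $\lambda=(j,k,e)$ we write
\[
|\lambda|=j,\qquad p_\lambda=2^{-j}k,\qquad Q_\lambda=p_\lambda+[0,2^{-j})^d,\qquad x_\lambda=\la x,\psi_\lambda\ra .
\]
The support of $\psi_\lambda$ lies within distance $D_02^{-j}$ of $p_\lambda$, for a constant $D_0$. For $j\ge1$, the span of $\{\psi_\lambda:|\lambda|<j\}$ has a second orthonormal basis $\{\varphi_{j,k}\}_k$, consisting of the periodizations of the $\psi^0_{j,k}$. We call $x$ \emph{sparse} if only finitely many $x_\lambda$ are non-zero.

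\begin{lemma}\label{lem:l1}
For $\omega\in W^{n,1}(\R^d)$ and every integer $i\ge0$, the periodization of $\omega$ has $\ell^1$-norm at most
\[
C2^{id/2}\bigl(\|\omega\|_{L^1}+2^{-in}\|\nabla^n\omega\|_{L^1}\bigr).
\]
\end{lemma}

\begin{proof}
We have $\sum_{k\in\Z^d}|\int\omega\psi^e_{j,k}|\le C2^{jd/2}\|\omega\|_{L^1}$. Since $\psi$ is the $n$-th derivative of a compactly supported function, for $e\ne0$ the same sum is also at most $C2^{j(d/2-n)}\|\nabla^n\omega\|_{L^1}$. Use the first bound for $j\le i$ and the second for $j>i$.
\end{proof}

The forward operator is the self-adjoint operator given by
\[
\widehat{Ax}(k)=m(|k|)\,\hat x(k),\qquad m:[0,\infty)\to(0,\infty)\ \text{non-increasing}.
\]

\begin{definition}\label{def:degree}
The operator $A$ has \emph{degree} $a\in(0,\infty]$ if
\[
\lim_{r\to\infty}\frac{m(\mu r)}{m(r)}=\mu^{-a}\qquad\text{for all }\mu>1,
\]
where $\mu^{-\infty}=0$. In the case $a<\infty$ we also require that $\xi\mapsto m(|\xi|)$ is smooth on $\R^d$, with $|\partial^\gamma m(|\xi|)|\le C_\gamma m(|\xi|)\la\xi\ra^{-|\gamma|}$ for all multi-indices $\gamma$.
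\end{definition}

For $a<\infty$, iterating the limit relation with $\mu=2$ gives
\begin{equation}\label{eq:potter}
c\mu^{-2a}\le\frac{m(\mu r)}{m(r)}\le C\mu^{-a/2}\qquad(\mu,r\ge1).
\end{equation}
For $a=\infty$, the function $m$ decays faster than any power.

\begin{example}{\rm
The Bessel potential $m(r)=(1+r^2)^{-a/2}$ has degree $a$, and logarithmic factors do not change the degree. The degree is infinite for $m(r)=e^{-cr^2}$ (Gaussian deblurring, backward heat equation), for $m(r)=e^{-cr}$ (downward continuation of a harmonic function) and for $m(r)=1/\cosh(cr)$ (Cauchy problem for the Laplace equation).}
\end{example}

As a map from $\ell^1$ to $L^2$, the operator $A$ is injective and has a bounded extension to $\ell^2$. It is therefore weak$^*$-to-weak continuous, and the following two propositions apply. The first is contained in \cite[Proposition~2.8]{BFH}, supplemented by the usual optimality condition. Uniqueness follows from strict convexity.

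\begin{proposition}\label{pro:basic}
For all $\alpha>0$ and $y^\delta\in L^2$, problem \eqref{eq:TIK} has a unique minimizer $\xad$. It is sparse, and
\begin{equation}\label{eq:opt}
A(y^\delta-A\xad)=\alpha\zeta,
\end{equation}
where $|\zeta_\lambda|\le1$ for all $\lambda$ and $\zeta_\lambda=\sgn(\xad)_\lambda$ whenever $(\xad)_\lambda\ne0$.
\end{proposition}

The second is a special case of a result of Flemming and Gerth \cite{FG}; see Property~4.2 and Proposition~4.3 in \cite{GH18}.

\begin{proposition}\label{pro:FG}
For every sparse $x^0$ there is $f^0\in L^2$ such that $g^0=Af^0$ satisfies $|g^0_\lambda|\le1$ for all $\lambda$ and $g^0_\lambda=\sgn x^0_\lambda$ whenever $x^0_\lambda\ne0$.
\end{proposition}

We consider two kinds of parameter choice. A \emph{continuous a priori choice} is a continuous positive function $\alpha(\delta)$ with $\alpha(\delta)\to0$ as $\delta\to0$. The \emph{sequential discrepancy principle} has parameters $\tau>1$, $0<q<1$ and $\alpha_0>0$. It selects $\alpha\in\{q^j\alpha_0:j\ge1\}$ such that
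\begin{equation}\label{eq:sdp}
\|A\xad-y^\delta\|\le\tau\delta<\|Ax^\delta_{\alpha/q}-y^\delta\| .
\end{equation}

\section{Divergence for infinite degree}\label{sec:3}

In this section $d\ge2$, so that $n\ge2$, and $A$ has infinite degree. We write $t=(t_1,t')$. Let $N=2^J$, let $\kappa\ge1$ be another power of two, and put
\[
\nu=\kappa/N,\qquad R_1=(N^2+\kappa^2)^{1/2},\qquad R_2=(N^2+4\kappa^2)^{1/2}.
\]
We first construct a function $v$ that oscillates with frequency $N$ along parallel lines at distance $1/\kappa$ from each other. Since the sphere $|k|=R_2$ is curved, only boundedly many frequencies of $v$ lie inside it. Yet the frequencies up to $R_1$ suffice to force an $\ell^1$-minimizer onto the lines.

\begin{lemma}\label{lem:lines}
There are $C_0\ge1$ and $\nu_0>0$ with $41C_0\nu_0^2\le\frac12$ such that, for $\nu\le\nu_0$, one can find a sparse $v$, a trigonometric polynomial $g^1$ and a set $S\subset\{|\lambda|\ge J\}$ with the following properties.
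\begin{itemize}
\item[(a)] We have $v_\lambda=0$ for $|\lambda|<J$, $\|v\|_{\ell^1}=N^{d/2}$ and $\|v\|=\nu^{-(d-1)/2}$. Moreover $|\hat v|\le C$, and $\hat v$ is supported in $(N\Z\setminus\{0\})\times\kappa\Z^{d-1}$.
\item[(b)] All frequencies of $g^1$ satisfy $|k|\le R_1$, and $\|g^1\|\le C_0N^{d/2}$. Moreover $g^1_\lambda=0$ for $|\lambda|<J$, and
\[
\sup_\lambda|g^1_\lambda|\le1+C_0\nu^2,\qquad\la g^1,v\ra\ge(1-C_0\nu^2)N^{d/2}.
\]
\item[(c)] We have $\#S\le CN\kappa^{d-1}$, and $|g^1_\lambda|\le1-41C_0\nu^2$ for $\lambda\notin S$.
\end{itemize}
\end{lemma}

\begin{proof}
Let
\[
H(t')=\frac1{d-1}\sum_{l=2}^d\cos^2(\pi\kappa t_l),\qquad f(t)=N^{d/2}\cos(2\pi Nt_1)H(t').
\]
Then $0\le H\le1$, the second derivatives of $H$ are $O(\kappa^2)$, and
\begin{equation}\label{eq:peak}
c\kappa^2\dist(t',\kappa^{-1}\Z^{d-1})^2\le1-H(t')\le C\kappa^2\dist(t',\kappa^{-1}\Z^{d-1})^2 .
\end{equation}
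The frequencies of $f$ satisfy $k_1=\pm N$ and $|k'|\le\kappa$. The Fourier transform of $\varphi$ vanishes at $\pm1$, so $f$ is orthogonal to all $\varphi_{J,k}$. Hence $f_\lambda=0$ for $|\lambda|<J$.

For $\lambda=(j,k,e)$ with $j\ge J$ we expand $H$ to first order. Let $\bar s\in\R^{d-1}$ have all entries equal to $\int s\varphi(s)\,ds$. As $\psi$ has two vanishing moments, we obtain
\begin{equation}\label{eq:coef}
f_\lambda=\begin{cases}F_\lambda\,H(p_\lambda'+2^{-j}\bar s)+O(\nu^2),&e=(1,0,\dots,0),\\ O(\nu^2),&\text{otherwise,}\end{cases}
\end{equation}
uniformly in $\lambda$, where
\[
F_\lambda=2^{-(j-J)d/2}\int_\R\cos\bigl(2\pi2^{J-j}(s+k_1)\bigr)\psi(s)\,ds .
\]
The number $F_\lambda$ depends only on $j-J$ and on $k_1$ modulo $2^{j-J}$, and $|F_\lambda|\le C2^{-(j-J)d/2}$. Up to positive factors, the $F_\lambda$ are the one-dimensional wavelet coefficients of $\cos(2\pi Nt_1)$, so they are not all zero. Thus $F_*=\max|F_\lambda|>0$ is attained, say for $j=J+i_*$ and $k_1\equiv k_*$ modulo $2^{i_*}$. The numbers $F_*$, $i_*$ and $k_*$ do not depend on $N$ or $\kappa$.

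Let $S_*$ be the set of all $\lambda$ with
\[
e=(1,0,\dots,0),\qquad j=J+i_*,\qquad k_1\equiv k_*\ (\mathrm{mod}\ 2^{i_*}),\qquad p_\lambda'\in\kappa^{-1}\Z^{d-1}.
\]
It has $N\kappa^{d-1}$ elements. Define
\[
g^1=\frac f{F_*},\qquad v=\pm\frac{N^{d/2}}{\#S_*}\sum_{\lambda\in S_*}\psi_\lambda ,
\]
where the sign is that of $F_\lambda$ on $S_*$. The function $v$ has period $1/N$ and mean zero in $t_1$, and it has period $1/\kappa$ in the other variables. Also $\|v\|_{L^1}\le C$. This gives (a). Assertion (b) follows from \eqref{eq:peak} and \eqref{eq:coef} if $C_0$ is large enough.

Finally let $S=\{\lambda:|g^1_\lambda|>1-41C_0\nu^2\}$, and take $\nu_0$ small. By \eqref{eq:coef}, each $\lambda\in S$ satisfies $e=(1,0,\dots,0)$, $|F_\lambda|\ge F_*/4$ and $H(p_\lambda'+2^{-j}\bar s)\ge1-C\nu^2$. Hence $j\le J+C$, and by \eqref{eq:peak} the point $p_\lambda'$ lies within distance $C/N$ of $\kappa^{-1}\Z^{d-1}$. This gives (c).
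\end{proof}

Next we show that the lines appear in the reconstruction of every function that has nearly the same data.

\begin{proposition}\label{pro:lines}
For every sparse $x^0$ there is $N_0$ with the following property. Let $N\ge N_0$, $\nu\le\nu_0$ and $0<\rho\le1$, and assume that $X:=\rho N^{d/2}\ge\|x^0\|_{\ell^1}$. Put
\[
x^*=x^0+\rho v,\qquad\eta=2\rho\,m(R_2)\|v\|,\qquad\Omega=\frac{C_0N^{d/2}}{m(R_1)},
\]
\[
\alpha^-=\frac{\eta^2}{\nu^2X},\qquad\alpha^+=\frac{\nu^4X}{16\,\Omega^2}.
\]
If $\xdag\in L^2$ satisfies $\|A(\xdag-x^*)\|<\eta$, then the minimizers for the exact data $y=A\xdag$ obey
\[
\|x_\alpha\|\ge c\rho\,\nu^{-(d-1)/2}\qquad\text{whenever }\alpha^-\le\alpha\le\alpha^+ .
\]
\end{proposition}

\begin{proof}
Take $g^0=Af^0$ from Proposition~\ref{pro:FG}. This function is smooth, so that $g^0_\lambda=O(2^{-|\lambda|(2+d/2)})$. Choose $N_0$ so large that, for $N\ge N_0$,
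\[
\|f^0\|\le\Omega,\qquad\text{and}\qquad x^0_\lambda=0,\quad|g^0_\lambda|\le N^{-2}\le C_0\nu^2\quad\text{for }|\lambda|\ge J .
\]
Then $\|x^*\|_{\ell^1}=\|x^0\|_{\ell^1}+X\le2X$, and $\|A^{-1}g^i\|\le\Omega$ for $i=0,1$.

Comparing $x_\alpha$ with $x^*$ in \eqref{eq:TIK} gives
\[
\tfrac12\|A(x_\alpha-\xdag)\|^2+\alpha\|x_\alpha\|_{\ell^1}\le\tfrac12\eta^2+\alpha\|x^*\|_{\ell^1}.
\]
Since $\alpha\ge\alpha^-$, it follows that
\begin{equation}\label{eq:mass}
\|x_\alpha\|_{\ell^1}\le\|x^0\|_{\ell^1}+(1+\nu^2)X
\end{equation}
and that $\|A(x_\alpha-x^*)\|\le2\eta+2\sqrt{\alpha X}\le4\sqrt{\alpha X}$. Since $\alpha\le\alpha^+$, the last bound implies
\begin{equation}\label{eq:pair}
|\la g^i,x_\alpha-x^*\ra|\le4\Omega\sqrt{\alpha X}\le\nu^2X,\qquad i=0,1 .
\end{equation}

Write $\|x_\alpha\|_{\ell^1}=M_0+M_1+M_2$. Here $M_0$ is the contribution of the levels below $J$, $M_1$ is that of $S$, and $M_2$ is the remainder. By Lemma~\ref{lem:lines},
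\[
\la g^0+g^1,x^*\ra\ge\|x^0\|_{\ell^1}+(1-2C_0\nu^2)X .
\]
Together with \eqref{eq:pair} this gives
\begin{align*}
\|x^0\|_{\ell^1}+(1-4C_0\nu^2)X&\le\la g^0+g^1,x_\alpha\ra\\
&\le M_0+(1+2C_0\nu^2)M_1+(1-40C_0\nu^2)M_2 .
\end{align*}
Subtracting \eqref{eq:mass} and dividing by $C_0\nu^2$, we find $40M_2\le2M_1+5X$. On the other hand, \eqref{eq:pair} with $i=1$ yields
\[
X/2\le\la g^1,x_\alpha\ra\le2(M_1+M_2).
\]
The last two estimates imply $M_1\ge X/9$. By the Cauchy--Schwarz inequality,
\[
\|x_\alpha\|\ge\frac{M_1}{\sqrt{\#S}}\ge\frac{c\rho N^{d/2}}{\sqrt{N\kappa^{d-1}}}=c\rho\,\nu^{-(d-1)/2}.\qedhere
\]
\end{proof}

Let $\mathcal C^s$ be the closure of the smooth functions in the H\"older--Zygmund space of order $s$ on $\T^d$. For $0<s<n$, the sparse functions form a dense subspace of $\mathcal C^s$, by the wavelet characterization of these spaces \cite{Mey}.

\begin{theorem}\label{thm:div}
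Let $d\ge2$ and let $A$ have infinite degree.
\begin{itemize}
\item[(i)] For every $\xdag$ in a dense $G_\delta$ subset of $L^2(\T^d)$ there are intervals $I_l=[\alpha_l^-,\alpha_l^+]\subset(0,\infty)$ such that, with exact data,
\begin{equation}\label{eq:div}
\alpha_l^+\to0,\qquad\frac{\alpha_l^+}{\alpha_l^-}\to\infty,\qquad\inf_{\alpha\in I_l}\|x_\alpha\|\to\infty\qquad(l\to\infty).
\end{equation}
\item[(ii)] If $m(r)=e^{-cr^\beta}$ with $0<\beta\le2$, and if $0<s<\beta(d-1)/4$, then the same holds for every $\xdag$ in a dense $G_\delta$ subset of $\mathcal C^s$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $E$ be $L^2$ in case (i) and $\mathcal C^s$ in case (ii). Let $O_l$ be the set of all $\xdag\in E$ such that $\|x_\alpha\|\ge l$ throughout some interval $[\alpha^-,\alpha^+]\subset(0,1/l)$ with $\alpha^+\ge l\alpha^-$. By Baire's theorem it suffices to find interior points of $O_l$ arbitrarily close to a given sparse $x^0$.

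Let $v^\circ$ be the part of the Fourier series of $v$ with $|k|<R_2$. By Lemma~\ref{lem:lines}(a), it contains only frequencies with $k_1=\pm N$, $k'\in\kappa\Z^{d-1}$ and $|k'|<2\kappa$. It thus has at most $C$ terms, each with a bounded coefficient, and therefore
\[
\|v^\circ\|\le C,\qquad\|v^\circ\|_{\mathcal C^s}\le C_sN^s,\qquad\|A(v-v^\circ)\|\le m(R_2)\|v\| .
\]
Consequently the open set $\{\xdag\in E:\|A(\xdag-x^*)\|<\eta\}$ from Proposition~\ref{pro:lines} contains $x^0+\rho v^\circ$. The numbers $\alpha^\pm$ of that proposition satisfy
\begin{equation}\label{eq:window}
\alpha^+\le CN^{-d/2},\qquad\frac{\alpha^+}{\alpha^-}=c\,\nu^{d+5}\,\frac{m(R_1)^2}{m(R_2)^2}.
\end{equation}

In case (i), first fix $\rho$ as small as desired. Then fix a power of two $\nu\le\nu_0$ for which the lower bound in Proposition~\ref{pro:lines} is at least $l$. Finally let $N\to\infty$. The quotient $R_2/R_1>1$ is fixed, so $m(R_1)/m(R_2)\to\infty$ because the degree is infinite. Also $X\to\infty$. By \eqref{eq:window}, the point $x^0+\rho v^\circ$ lies in the interior of $O_l$ for large $N$.

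In case (ii), choose $\beta'<\beta$ and $s'$ with $s<s'<\beta'(d-1)/4$. Let $\rho=N^{-s'}$, and let $\nu$ be the power of two in $[N^{-\beta'/2},2N^{-\beta'/2})$. Then $\kappa=\nu N\ge1$. As $N\to\infty$, we have
\[
\|\rho v^\circ\|_{\mathcal C^s}\to0,\qquad X\to\infty,\qquad\rho\,\nu^{-(d-1)/2}\to\infty .
\]
Moreover $R_2^\beta-R_1^\beta\ge cN^\beta\nu^2\ge cN^{\beta-\beta'}$. Hence the quotient in \eqref{eq:window} tends to infinity, and we conclude as before.
\end{proof}

Exact data satisfy \eqref{eq:noise} for every $\delta$, so the theorem carries over to parameter choice rules.

\begin{corollary}\label{cor:rules}
Let $\xdag$ satisfy \eqref{eq:div} and let $y^\delta=y$. For every continuous a priori choice, and for the sequential discrepancy principle with any parameters,
\[
\limsup_{\delta\to0}\|\xad-\xdag\|=\infty .
\]
\end{corollary}

\begin{proof}
A continuous a priori choice meets all intervals $I_l$ with large $l$, at noise levels tending to zero. This proves the first claim.

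For the second claim let $r(\alpha)=\|Ax_\alpha-y\|$. This function is non-decreasing, and it tends to zero with $\alpha$ because sparse functions are dense. For large $l$, the interval $I_l$ contains a grid point $\alpha=q^j\alpha_0$, and $x_\alpha\ne0$. By \eqref{eq:opt}, $r(\alpha)>0$.

Suppose that $r(\alpha)=r(\alpha/q)$. Comparing the two functionals then shows that $x_\alpha$ and $x_{\alpha/q}$ have the same $\ell^1$-norm. They coincide by uniqueness, and \eqref{eq:opt} on their support gives the contradiction $\alpha=\alpha/q$. Hence $r(\alpha)<r(\alpha/q)$, and \eqref{eq:sdp} selects $\alpha$ at the noise level $\delta=r(\alpha)/\tau$.
\end{proof}

\section{Convergence rates for finite degree}\label{sec:4}

Now let $d\ge1$ and let $A$ have degree $a<\infty$. No relation between $a$ and $n$ is assumed. In particular, the $\psi_\lambda$ need not belong to the range of $A^*$. We put
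\[
\sigma_j=m(2^j),\qquad\theta_j=\frac{\alpha}{\sigma_j^2},\qquad b(x,\alpha)=\Bigl(\sum_\lambda\min\{|x_\lambda|,\theta_{|\lambda|}\}^2\Bigr)^{1/2}.
\]
For the diagonal operator with entries $\sigma_{|\lambda|}$, the number $b(\xdag,\alpha)$ is exactly the error of \eqref{eq:TIK} with exact data. By \eqref{eq:potter},
\begin{equation}\label{eq:theta}
\theta_j\le\theta_{j+1}\le C\theta_j,\qquad\theta_j\to\infty,\qquad\sum_{i\le j}\theta_i^2\le C\theta_j^2 .
\end{equation}

We begin with a local G\aa rding inequality for $A^{-2}$ that is uniform over all scales. For an integer $J\ge0$ let
\[
L(\xi)=\frac{\sigma_J^2}{m(2^J|\xi|)^2},\qquad w=\vartheta+(1-\vartheta)L,\qquad\|f\|_w^2=\int_{\R^d}w(\xi)|\hat f(\xi)|^2d\xi .
\]
Here $\vartheta$ is a fixed smooth radial function with values in $[0,1]$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. The Fourier multiplier with symbol $L$ is denoted by $L(D)$. Definition~\ref{def:degree} and \eqref{eq:potter} give, uniformly in $J$,
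\begin{equation}\label{eq:w}
\begin{gathered}
c\la\xi\ra^a\le w(\xi)\le C\la\xi\ra^{4a},\qquad w(\xi)\le C\la\xi-\xi'\ra^{4a}w(\xi'),\\
|\partial^\gamma w(\xi)|\le C_\gamma w(\xi)\la\xi\ra^{-|\gamma|}.
\end{gathered}
\end{equation}
In particular, multiplication by a fixed test function is bounded for $\|\cdot\|_w$, uniformly in $J$.

Let $B_r\subset\R^d$ be the ball of radius $r$ about the origin. Fix $\chi_0\in C_c^\infty(B_2)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $B_{3/2}$, and put $\chi=\chi_0^n$. Fix also $\tilde\chi\in C_c^\infty(B_4)$ with $\tilde\chi=1$ on $B_3$.

\begin{lemma}\label{lem:garding}
Let $V$ be a $2^J$-periodic function on $\R^d$ such that $V$ and $L(D)V$ are locally square integrable. Assume that
\begin{equation}\label{eq:weak}
\Bigl|\int V\omega\Bigr|\le C_1\|\omega\|_{W^{n,1}}\qquad\text{for all }\omega\in W^{n,1}(\R^d).
\end{equation}
Then the following estimates hold for all $\varepsilon>0$. The constants depend on $C_1$, but not on $J$ or otherwise on $V$.
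\begin{itemize}
\item[(a)] $\|\tilde\chi V\|_{L^2}\le\varepsilon\|\tilde\chi V\|_w^2+C_\varepsilon$.
\item[(b)] $\int\chi^2V\,L(D)V\ge\frac12\|\chi V\|_w^2-\varepsilon\|\tilde\chi V\|_w^2-C_\varepsilon$.
\item[(c)] $|\int\Phi\,L(D)V|\le C\|\Phi\|_{C^l}$ for all $\Phi\in C_c^\infty(B_4)$, where $l$ depends only on $a$, $n$ and $d$.
\end{itemize}
\end{lemma}

\begin{proof}
The kernel $k_0$ of the multiplier $L-w=\vartheta L-\vartheta$ is bounded in every space $W^{l,1}$, uniformly in $J$. To see this, decompose $\vartheta L$ into dyadic pieces on $|\xi|\sim2^{-i}$, $0\le i<J$, and a last piece on $|\xi|\lesssim2^{-J}$. By \eqref{eq:potter}, the $i$-th piece has size $O(2^{-ai})$, and it is smooth at its own scale. Its kernel therefore has norm $O(2^{-ai})$, and these norms are summable. By \eqref{eq:w}, the kernel $k_w$ of $w(D)$ is smooth outside the origin, and its derivatives decay rapidly on $|s|\ge1$, again uniformly in $J$. Also $\|w(D)\Phi\|_{W^{n,1}}\le C\|\Phi\|_{C^l}$ for $l$ large enough. Assertion (c) now follows from \eqref{eq:weak} with $\omega=L(D)\Phi$.

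Put $f=\tilde\chi V$. By \eqref{eq:weak}, $|\hat f(\xi)|\le C\la\xi\ra^n$. Splitting the frequency integral at a large radius, we get (a) as well as
\begin{equation}\label{eq:ehrling}
\|\la D\ra^{-1}f\|_w^2\le\varepsilon\|f\|_w^2+C_\varepsilon .
\end{equation}

On $B_2$ we have $L(D)V=w(D)f+R$, where
\[
R(s)=\int V(s')\bigl[k_0(s-s')+(1-\tilde\chi(s'))\,k_w(s-s')\bigr]ds' .
\]
By \eqref{eq:weak}, the derivatives of $R$ up to order $n$ are bounded on $B_2$. A second application of \eqref{eq:weak} gives $|\int\chi^2VR|\le C$.

By \eqref{eq:w} and the mean value theorem,
\[
|w(\xi)-w(\xi')|\le C\la\xi-\xi'\ra^{6a+2}\,w(\xi)^{1/2}w(\xi')^{1/2}\la\xi'\ra^{-1}.
\]
Since $\hat\chi$ decays rapidly, Young's inequality bounds the commutator:
\[
\|w(D)^{-1/2}[\chi,w(D)]f\|_{L^2}\le C\|\la D\ra^{-1}f\|_w .
\]
As $\chi f=\chi V$, we obtain
\[
\int\chi^2V\,w(D)f=\|\chi f\|_w^2+\int\chi f\,[\chi,w(D)]f\ge\tfrac12\|\chi V\|_w^2-C\|\la D\ra^{-1}f\|_w^2 .
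\]
Together with \eqref{eq:ehrling} this proves (b).
\end{proof}

\begin{theorem}\label{thm:conv}
Let $A$ have finite degree. For all $\xdag\in L^2(\T^d)$, $\alpha>0$, $\delta\ge0$ and all data satisfying \eqref{eq:noise},
\begin{equation}\label{eq:bound}
\|\xad-\xdag\|+\Bigl(\sum_{\lambda:\,(\xad)_\lambda\neq0}\theta_{|\lambda|}^2\Bigr)^{1/2}\le C\Bigl(b(\xdag,\alpha)+\alpha+\frac{\delta^2}{\alpha}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: removing the noise.} Write $y^\delta-y=e_1+e_2$, where $e_1$ contains the frequencies with $2\delta\,m(|k|)>\alpha$. Put $x'=\xdag+A^{-1}e_1$. Then
\[
\|x'-\xdag\|\le2\delta^2/\alpha,\qquad\|Ae_2\|\le\alpha/2,\qquad b':=b(x',\alpha)\le b(\xdag,\alpha)+2\delta^2/\alpha .
\]
By \eqref{eq:opt}, the function $g=\alpha^{-1}A^2(x'-\xad)$ equals $\zeta-\alpha^{-1}Ae_2$. Hence
\begin{equation}\label{eq:g}
|g_\lambda|\le\tfrac32,\qquad g_\lambda\,(\xad)_\lambda\ge\tfrac12|(\xad)_\lambda|\qquad\text{for all }\lambda .
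\end{equation}
The set $T=\{\lambda:|x'_\lambda|>\theta_{|\lambda|}\}$ is finite. Define
\[
z=\sum_{\lambda\notin T}x'_\lambda\psi_\lambda,\qquad u=\xad-\sum_{\lambda\in T}x'_\lambda\psi_\lambda .
\]
Then $u$ is sparse, $\|z\|\le b'$, and
\begin{equation}\label{eq:system}
z-u=x'-\xad=\alpha A^{-2}g,\qquad g_\lambda u_\lambda\ge\tfrac12|u_\lambda|\quad(\lambda\notin T).
\end{equation}
It suffices to bound $\|u\|$ and the second term in \eqref{eq:bound} by $C(b'+\alpha)$.

\emph{Step 2: a local scale.} For a dyadic cube $Q$ with $\side(Q)=2^{-j}$ we write $\theta_Q=\theta_j$. Call $Q$ \emph{marked} if $j=0$ or
\[
\sum_{Q_\lambda\subset Q}\min\{|x'_\lambda|,\theta_{|\lambda|}\}^2\ge\theta_Q^2 .
\]
There are finitely many marked cubes. The parent of a marked cube is marked, and so is $Q_\lambda$ for every $\lambda\in T$. The minimal marked cubes are disjoint, and every marked cube contains one of them. Thus \eqref{eq:theta} gives
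\begin{equation}\label{eq:tree}
\sum_{Q\text{ marked}}\theta_Q^2\le C\sum_{Q\text{ minimal}}\theta_Q^2\le C(b'+\alpha)^2 .
\end{equation}
The function
\[
h(t)=\min_{Q\text{ marked}}\bigl(\side(Q)+\dist(t,Q)\bigr)
\]
is $1$-Lipschitz on $\T^d$, bounded away from zero, and at most $1$. Let $J(t)$ be the least integer with $(4+D_0)2^{-J(t)}\le h(t)/4$.

Fix $t$, and put $J=J(t)$ and $B=B(t,4\cdot2^{-J})$. We claim:
\begin{itemize}
\item[(P1)] $|J(t^*)-J|\le1$ for all $t^*\in B$;
\item[(P2)] if $|\lambda|\ge J$ and the support of $\psi_\lambda$ meets $B$, then $\lambda\notin T$;
\item[(P3)] $\|z\|_{L^2(B)}\le C\theta_J$.
\end{itemize}
The Lipschitz bound gives (P1). For the indices in (P2), the cubes $Q_\lambda$ lie in boundedly many cubes of level $J$ within distance $h(t)/4$ of $t$. By the definition of $h$, these cubes are not marked. This proves (P2), and it shows that the levels $\ge J$ contribute at most $C\theta_J$ to $\|z\|_{L^2(B)}$. A level $j<J$ contributes at most $C\theta_j2^{-(J-j)d/2}$, because $|z_\lambda|\le\theta_{|\lambda|}$. This proves (P3).

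\emph{Step 3: the local estimate.} For a function $f$ on $\T^d$, write $f^\natural(s)=2^{-Jd/2}f(t+2^{-J}s)$, $s\in\R^d$. Put
\[
V=g^\natural,\qquad U=u^\natural/\theta_J,\qquad Z=z^\natural/\theta_J .
\]
Then $Z-U=L(D)V$ by \eqref{eq:system}, and $\|Z\|_{L^2(B_4)}\le C$ by (P3). Condition \eqref{eq:weak} follows from \eqref{eq:g} and Lemma~\ref{lem:l1} with $i=J$. We show that for every $\varepsilon>0$
\begin{equation}\label{eq:cacc}
\int\chi^2VU\ge\tfrac14\|U\|_{L^2(B_1)}-\varepsilon\|U\|_{L^2(B_4)}-C_\varepsilon .
\end{equation}

Let $\chi_t=\chi(2^J(\cdot-t))$, regarded as a function on $\T^d$. The left-hand side of \eqref{eq:cacc} is $\la g,\chi_t^2u\ra/\theta_J$. For a large integer $K$ with $D_02^{-K}<1/4$, we expand
\[
u=\sum_kc_k\varphi_{J+K,k}+\sum_{|\lambda|\ge J+K}u_\lambda\psi_\lambda .
\]
In the rest of this step, the sums run only over those basis functions whose supports meet $B(t,2\cdot2^{-J})$. These supports lie in $B(t,3\cdot2^{-J})$.

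Consider such an index $\lambda$, and let $\nu_\lambda=2^{J-|\lambda|}$ and $\chi_\lambda=\chi_0(2^J(p_\lambda-t))$. On the support of $\psi_\lambda$ we have
\[
2^{-|\lambda||\gamma|}\bigl|\partial^\gamma(\chi_t^2-\chi_\lambda^{2n})\bigr|\le C\nu_\lambda(\chi_\lambda+\nu_\lambda)^{2n-1},\qquad|\gamma|\le n .
\]
Lemma~\ref{lem:l1} with $i=|\lambda|$ and Young's inequality give
\[
\|(\chi_t^2-\chi_\lambda^{2n})\psi_\lambda\|_{\ell^1}\le C\nu_\lambda(\chi_\lambda+\nu_\lambda)^{2n-1}\le\tfrac16\chi_\lambda^{2n}+C\nu_\lambda^{2n}.
\]
By \eqref{eq:g}, \eqref{eq:system} and (P2), it follows that
\[
u_\lambda\la g,\chi_t^2\psi_\lambda\ra\ge\bigl(\tfrac14\chi_\lambda^{2n}-C\nu_\lambda^{2n}\bigr)|u_\lambda| .
\]
The Cauchy--Schwarz inequality on each level yields
\[
\sum_\lambda\nu_\lambda^{2n}|u_\lambda|\le C\sum_{i\ge K}2^{-i(2n-d/2)}\,\theta_J\|U\|_{L^2(B_4)}\le C2^{-K}\theta_J\|U\|_{L^2(B_4)} .
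\]
Lemma~\ref{lem:l1} also gives $|\la g,\chi_t^2\varphi_{J+K,k}\ra|\le C$. Furthermore, $\chi_\lambda=1$ if the support of $\psi_\lambda$ meets $B(t,2^{-J})$. The triangle inequality therefore shows
\[
\theta_J\|U\|_{L^2(B_1)}\le\sum_\lambda\chi_\lambda^{2n}|u_\lambda|+\sum_k|c_k| .
\]
Combining these estimates, we arrive at
\begin{equation}\label{eq:cacc0}
\int\chi^2VU\ge\tfrac14\|U\|_{L^2(B_1)}-C2^{-K}\|U\|_{L^2(B_4)}-\frac C{\theta_J}\sum_k|c_k| .
\end{equation}

The last sum has at most $C2^{Kd}$ terms. Each satisfies $c_k/\theta_J=\int U\Phi$, where $\Phi$ is a translate of $\psi^0_{K,0}$ supported in $B_3$. Given $0<\varepsilon'<1$, mollification produces $\Phi'\in C_c^\infty(B_4)$ with $\|\Phi-\Phi'\|_{L^2}\le\varepsilon'$, whose derivatives are bounded in terms of $K$ and $\varepsilon'$. We have $\int U\Phi'=\int Z\Phi'-\int\Phi'L(D)V$. Hence Lemma~\ref{lem:garding}(c) gives
\[
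|c_k|/\theta_J\le\varepsilon'\|U\|_{L^2(B_4)}+C_{K,\varepsilon'} .
\]
Choosing first $K$ large and then $\varepsilon'$ small in \eqref{eq:cacc0}, we obtain \eqref{eq:cacc}.

\emph{Step 4: absorption.} Multiply $U+L(D)V=Z$ by $\chi^2V$ and integrate. The right-hand side is at most $C\|\tilde\chi V\|_{L^2}$. By \eqref{eq:cacc} and Lemma~\ref{lem:garding}(a),(b), for every $\varepsilon>0$,
\begin{equation}\label{eq:E}
E(t):=\|U\|_{L^2(B_1)}+\|\chi V\|_w^2\le\varepsilon\bigl(\|U\|_{L^2(B_4)}+\|\tilde\chi V\|_w^2\bigr)+C_\varepsilon .
\end{equation}
The number $E^*=\sup_tE(t)$ is finite, because $J(t)$ takes finitely many values and $u,A^{-2}g\in L^2$.

Cover $B_4$ by a fixed finite family of balls of radius $1/2$ with centres $s_i\in B_4$, and fix a subordinate smooth partition of unity on the support of $\tilde\chi$. Put $t_i=t+2^{-J}s_i$. By (P1), the $i$-th ball corresponds to a subset of $B(t_i,2^{-J(t_i)})$, and $\chi_{t_i}=1$ there. Changing $J$ by one changes $\theta_J$ and the rescaled $w$-norm only by bounded factors. The bracket in \eqref{eq:E} is therefore at most $C\sum_iE(t_i)\le CE^*$. So $E^*\le C\varepsilon E^*+C_\varepsilon$, and a small $\varepsilon$ gives
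\begin{equation}\label{eq:Estar}
E^*\le C .
\end{equation}

\emph{Step 5: summation.} By (P1), Fubini's theorem and \eqref{eq:Estar},
\[
\|u\|^2\le C\int_{\T^d}2^{dJ(t)}\|u\|^2_{L^2(B(t,2^{-J(t)}))}\,dt\le C\int_{\T^d}2^{dJ(t)}\theta_{J(t)}^2\,dt .
\]
For given $t$, the marked cube at which $h(t)$ is attained lies in a dyadic cube $Q$ with $\side(Q)\le h(t)<2\side(Q)$. This cube is marked, and $\dist(t,Q)\le2\side(Q)$. The last integrand is at most $C\theta_Q^2\side(Q)^{-d}$. Summing over $Q$ and using \eqref{eq:tree}, we get $\|u\|\le C(b'+\alpha)$.

To bound the support, take $t=p_\lambda$ and suppose that $i=|\lambda|-J(t)$ is large. Then $g_\lambda=\int\chi V\psi^e_{i,0}$, where $e$ is the type of $\lambda$. By \eqref{eq:w} and \eqref{eq:Estar},
\[
|g_\lambda|\le C\|\psi^e_{i,0}\|_{H^{-a/2}(\R^d)},
\]
and the right-hand side tends to zero as $i\to\infty$. In view of \eqref{eq:g}, the relation $(\xad)_\lambda\ne0$ thus forces $|\lambda|\le J(p_\lambda)+C$, that is, $h(p_\lambda)\le C2^{-|\lambda|}$.

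Passing to an ancestor if necessary, we find a marked cube $Q$ whose side is comparable to $2^{-|\lambda|}$ and which satisfies $\dist(p_\lambda,Q)\le C\side(Q)$. Each $Q$ arises in this way from boundedly many $\lambda$. By \eqref{eq:theta} and \eqref{eq:tree}, the second term in \eqref{eq:bound} is at most $C(b'+\alpha)$.
\end{proof}

Under a decay condition on $\xdag$ we obtain rates. We also obtain a support bound of the kind asked for in \cite{GH18}: up to a constant, $\xad$ has no more non-zero entries than the truncation of $\xdag$ that guarantees the same accuracy.

\begin{corollary}\label{cor:rates}
Let $A$ have degree $a<\infty$ with $m(r)\asymp\la r\ra^{-a}$, and let $\sum_{|\lambda|=j}|\xdag_\lambda|^2=O(2^{-2js})$ for some $s>0$. Put $N(\delta)=\delta^{-1/(s+a+d/4)}$ and $\alpha=N(\delta)^{-(s+2a+d/2)}$. Then, as $\delta\to0$,
\[
\|\xad-\xdag\|=O\bigl(\delta^{s/(s+a+d/4)}\bigr),\qquad\#\{\lambda:(\xad)_\lambda\ne0\}=O\bigl(N(\delta)^d\bigr).
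\]
\end{corollary}

\begin{proof}
Write $N=N(\delta)$ and choose $J$ with $2^J\asymp N$. Then $\theta_J\asymp N^{-s-d/2}$ and $\delta^2/\alpha=N^{-s}$. Also
\[
b(\xdag,\alpha)^2\le C\sum_{j\le J}2^{jd}\theta_j^2+\sum_{|\lambda|>J}|\xdag_\lambda|^2=O(N^{-2s}).
\]
The right-hand side of \eqref{eq:bound} is thus $O(N^{-s})$. There are $O(N^d)$ indices of level at most $J$. By \eqref{eq:bound}, the number of non-zero entries of higher level is $O(N^{-2s}/\theta_J^2)=O(N^d)$.
\end{proof}

For $s\le d/2$ the corollary includes solutions outside $\ell^1$.

\section{The dichotomy and further discussions}\label{sec:5}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $A$ have degree $a\in(0,\infty]$. Then the following four assertions are equivalent.
\begin{itemize}
\item[(i)] The degree $a$ is finite.
\item[(ii)] For every $\xdag\in L^2$ we have $\|\xad-\xdag\|\to0$ as $\alpha\to0$ and $\delta^2/\alpha\to0$, uniformly over the data satisfying \eqref{eq:noise}.
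\item[(iii)] For every $\xdag\in L^2$ there is a continuous a priori choice with $\|\xad-\xdag\|\to0$ as $\delta\to0$, uniformly over the data satisfying \eqref{eq:noise}.
\item[(iv)] For every $\xdag\in L^2$, the norms $\|x_\alpha\|$ stay bounded as $\alpha\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
By dominated convergence, $b(\xdag,\alpha)\to0$ as $\alpha\to0$. Hence Theorem~\ref{thm:conv} shows that (i) implies (ii). The choice $\alpha=\delta$ leads from (ii) to (iii). A continuous a priori choice attains all small values of $\alpha$ as $\delta\to0$, so (iii) with $y^\delta=y$ implies (iv). Finally, (iv) implies (i) by Theorem~\ref{thm:div}.
\end{proof}

The term $\delta^2/\alpha$ in \eqref{eq:bound} cannot be improved. Let $a<\infty$, and fix a non-zero real Schwartz function with spectrum in $1\le|\xi|\le2$. For large $j$, let $\omega_j$ be the $L^2$-normalized periodization of its dilate by $2^j$. Lemma~\ref{lem:l1} gives $\|A^{-2}\omega_j\|_{\ell^1}\le C\sigma_j^{-2}$. The data $y^\delta=A(\xdag+\delta\omega_j/\sigma_j)$ satisfy \eqref{eq:noise}, and pairing \eqref{eq:opt} with $A^{-2}\omega_j$ yields
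\[
\|\xad-\xdag\|\ge\frac{\delta}{\sigma_j}-\frac{C\alpha}{\sigma_j^2}.
\]
If $\alpha/\delta$ is small, we can choose $j$ with $\sigma_j\ge2C\alpha/\delta>\sigma_{j+1}$. The error is then at least $c\delta^2/\alpha$.

Theorem~\ref{thm:div} shows that injectivity and weak$^*$-to-weak continuity, which suffice for solutions in $\ell^1$, do not even give bounded reconstructions for solutions in $\ell^2$. For Gaussian deblurring, it also locates the critical H\"older exponent to within $1/2$. There is generic divergence for $s<(d-1)/2$. For $s>d/2$ we have $\mathcal C^s\subset\ell^1$, and the known theory gives convergence.

Several questions are not settled here. We do not know the exact critical exponent, and our construction does not apply to operators of infinite degree in dimension one. Theorem~\ref{thm:div} gives divergence on a sequence of long parameter intervals, so it does not exclude a rule designed to avoid these intervals. Finally, for finite degree, Theorem~\ref{thm:conv} yields convergence of the discrepancy principle only when the selected parameters satisfy $\alpha\to0$ and $\delta^2/\alpha\to0$.

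\begin{thebibliography}{99}

\bibitem{BFH} M.~Burger, J.~Flemming and B.~Hofmann. Convergence rates in $\ell^1$-regularization if the sparsity assumption fails. \emph{Inverse Problems} 29 (2013), 025013.

\bibitem{CFG} E.~J.~Cand\`es and C.~Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.} 67 (2014), 906--956.

\bibitem{CHY} D.-H.~Chen, B.~Hofmann and I.~Yousept. Oversmoothing Tikhonov regularization in Banach spaces. \emph{Inverse Problems} 37 (2021), 085007.

\bibitem{CDDD} A.~Cohen, W.~Dahmen, I.~Daubechies and R.~DeVore. Tree approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.} 11 (2001), 192--226.

\bibitem{Dau} I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.

\bibitem{DDD} I.~Daubechies, M.~Defrise and C.~De~Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. \emph{Comm. Pure Appl. Math.} 57 (2004), 1413--1457.

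\bibitem{DP} V.~Duval and G.~Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.} 15 (2015), 1315--1355.

\bibitem{FG} J.~Flemming and D.~Gerth. Injectivity and weak$^*$-to-weak continuity suffice for convergence rates in $\ell^1$-regularization. \emph{J. Inverse Ill-Posed Probl.} 26 (2018), 85--94.

\bibitem{FH} J.~Flemming and M.~Hegland. Convergence rates in $\ell^1$-regularization when the basis is not smooth enough. \emph{Appl. Anal.} 94 (2015), 464--476.

\bibitem{GH18} D.~Gerth and B.~Hofmann. On $\ell^1$-regularization under continuity of the forward operator in weaker topologies. arXiv:1711.08642, 2017.

\bibitem{GH19} D.~Gerth and B.~Hofmann. Oversmoothing regularization with $\ell^1$-penalty term. \emph{AIMS Mathematics} 4 (2019), 1223--1247.

\bibitem{Mey} Y.~Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.

\bibitem{MH} P.~Miller and T.~Hohage. Maximal spaces for approximation rates in $\ell^1$-regularization. \emph{Numer. Math.} 149 (2021), 341--374.

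\bibitem{Nat} F.~Natterer. Error bounds for Tikhonov regularization in Hilbert scales. \emph{Appl. Anal.} 18 (1984), 29--37.

\bibitem{NS} J.~A.~Nitsche and A.~H.~Schatz. Interior estimates for Ritz--Galerkin methods. \emph{Math. Comp.} 28 (1974), 937--958.

\bibitem{PH} R.~Plato and B.~Hofmann. Sparse variational regularization with oversmoothing penalty term in the scale of sequence spaces. arXiv:2510.16821, 2025.

\bibitem{Sei} T.~I.~Seidman. Nonconvergence results for the application of least-squares estimation to ill-posed problems. \emph{J. Optim. Theory Appl.} 30 (1980), 535--547.

\bibitem{Sim} L.~Simon. Schauder estimates by scaling. \emph{Calc. Var. Partial Differential Equations} 5 (1997), 391--407.

\end{thebibliography}

\end{document}
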